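# Evolving Cartels: Slow Imitation of Rules with Long Records Selects Near-Monopoly Profit among Many Small Cournot Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a symmetric Cournot market, $n$ firms set output by behavioral rules and occasionally copy a rule with a weakly better record. A firm's record is its average profit under its current rule. We allow finite menus containing every pure anonymous rule of a given, sufficiently long recall. Inertia and mistakes in output choice are small. We let payoff-independent mistakes in rule choice vanish, and then let rule revision become slow while records stay long relative to the time between revisions. Up to an error that vanishes with the output frictions, only rules earning at least $v$ survive, where $v$ is the profit that $n-1$ firms can secure when the last one produces at capacity. This bound is sharp. If demand grows with $n$ and capacity is fixed, long-run profit per firm is within $O(1/n)$ of the monopoly level. The same dynamics selects the Cournot Nash outcome if all rules are unconditional, and the Walrasian outcome if records are short and costs strictly convex. The main result extends to a class of symmetric games that includes public goods games.

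## 1 Introduction

Imitation of successful rivals is usually regarded as a competitive force. A firm that expands output in a cartel earns more than the firms it cheats, so it is the one that gets copied. When firms copy quantities, this leads to the Walrasian outcome (Vega-Redondo, 1997). But firms also copy ways of choosing quantities, and these can respond to cheating. We ask which market outcome emerges when firms imitate such rules and the list of candidates is not confined to a few heuristics.

Our starting point is the model of Ding, Weidenholzer and Zhang (2025), henceforth DWZ. There, each firm tracks the average profit it has earned with its current rule, and revising firms copy rules that are in use and have done well. DWZ consider two rules, best response and imitation of quantities. Both survive. If mistakes in rules and in quantities are equally frequent, a wide interval of outputs survives too, and it may contain the collusive output.

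One might expect more rules to make this prediction weaker still. We show that they can make it sharp. Let $K$ be each firm's capacity, and let $v$ be the largest profit per member that $n-1$ firms can obtain when the remaining firm produces $K$. We assume that:

- firms never deliberately switch to a rule whose users all have worse records than their own;
- inertia and mistakes in output choice are small;
- rule mistakes are vanishingly rare, rule revision is slow, and records are long;
- the menu is a finite set of anonymous bounded-recall rules that contains three particular rules and is otherwise arbitrary.

Then, up to a small error due to the output frictions, every rule that earns less than $v$ disappears. Conversely, if the menu contains all pure rules of sufficiently long recall, every symmetric output that earns more than $v$ is sustained by a surviving rule. If one firm can flood the market, this is a folk theorem. If firms are small, $v$ is close to the monopoly profit per firm. Thus, along the sequence of replica markets in which the Cournot equilibrium becomes competitive, the evolutionary outcome becomes monopolistic.

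The mechanism rests on the fact that records have different lengths. An incumbent's long record reflects the market before a new rule arrived. A newcomer's short record reflects the market afterwards, and is at first dominated by luck. A few firms may copy a new rule during a lucky spell, but each such event is unlikely. Once enough firms use the rule for them to earn more than the incumbents used to earn, no further luck is needed. The robustness of a rule is therefore measured by the size of the smallest coalition that gains by abandoning it, although firms never act jointly. Collusive rules with punishments resist every coalition of up to $n-1$ firms. No rule that earns less than $v$ can do so.

Both conditional rules and long records matter. With unconditional rules only, the dynamics selects the Cournot Nash quantity. With short records and strictly convex costs, it selects the rule that always produces the Walrasian quantity, from any menu containing that rule.

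### Related literature

Alós-Ferrer (2004) shows that giving imitators a memory of past profits makes the quantities between Cournot and Walras stochastically stable. Bergin and Bernhardt (2009) obtain collusion when firms imitate the action with the best average payoff over a long memory. This is the closest earlier conclusion, but there an action can be copied for as long as it is remembered. Here, as in DWZ, only rules in current use can be copied, and long records alone do not produce collusion (Proposition 2). Schipper (2009) studies fixed mixtures of imitators and best responders. Friedman et al. (2015) observe experimental subjects in small markets move from imitation to collusive heuristics.

Juang and Sabourian (2021) study imitation over rich sets of rules in a random matching model. They select efficient outcomes when agents who do badly mutate more often, and they find indeterminacy when mutation is independent of payoffs. Wang and Wu (2026) select nearly monopolistic outcomes in repeated Cournot games under hypothesis-testing dynamics, again through exploration rates that depend on payoffs. Our mistakes are independent of payoffs. Levine and Pesendorfer (2007) obtain cooperation from imitation when players can identify an opponent's strategy before play. Our rules see only past outputs.

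Fudenberg and Maskin (1990) and Binmore and Samuelson (1992) derive efficiency in repeated games from static notions of evolutionary stability. Explicit dynamics must also contend with chains of neutral mutants (van Veelen, 2012). We use the observation of Boyd (1989) that action mistakes can remove such neutrality. Glynatsi, McAvoy and Hilbe (2023) examine how the length of payoff memory affects the evolution of reactive and memory-one strategies.

Our collusive rule is not new. It uses the restarting punishments of Abreu (1986) and Fudenberg and Maskin (1986), in a bounded-recall form close to the all-or-none strategies of Hilbe et al. (2017). Immunity to coalitions of bounded size appears in Abraham et al. (2006), and $v$ is a guarantee level in the sense of Aumann (1961). Newton (2012) builds coalitional moves into a stochastic dynamics. Here coalitions arise from individual imitation.

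Section 2 sets up the model, Section 3 states and explains the results, and Section 4 concludes. Appendix A contains the proofs and Appendix B treats other symmetric games.

## 2 The model

### 2.1 The base game

There are $n\ge2$ firms. A firm that produces $q$ when total output is $Q$ earns $\pi(q,Q)=p(Q)q-c(q)$. On $[0,Q_{\max}]$ inverse demand is twice differentiable with $p'<0$ and $p''\le0$, and it is zero from $Q_{\max}$ on. The cost function is nonnegative, twice differentiable, strictly increasing and convex, with $c'(0)<p(0)$.

The collusive quantity $q^C$ maximizes $\pi(q,nq)$, and we write $\pi^C$ for the maximum. The Cournot Nash and Walrasian quantities solve
$$p(nq^N)+q^Np'(nq^N)=c'(q^N),\qquad p(nq^W)=c'(q^W).$$
As usual, $0<q^C<q^N<q^W$. Every firm has capacity $K\ge q^W$.

**Definition 1.** The *cartel guarantee* is
$$v=\max_{0\le q\le K}\pi\big(q,(n-1)q+K\big).$$
We denote a maximizer by $\hat q$.

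Outputs are chosen from a finite set $\Gamma\subset[0,K]$ that contains $0,\hat q,q^C,q^N,q^W$ and $K$. Let $\Pi$ be the largest absolute profit at any profile in $\Gamma^n$.

### 2.2 The dynamic process

Time is discrete. In each period firms first produce and may then revise their rules. Given the past, all random draws are independent across firms.

#### 2.2.1 Action revision

A *rule* of recall $m$ prescribes a lottery over $\Gamma$ as a function of the last $m$ output profiles. Rules are anonymous: they depend on the firm's own output path and on the unordered collection of its rivals' paths. A rule is *pure* if it never randomizes. The *menu* $\mathcal R$ is a finite set of distinct rules of recall $m$. Shorter recall is a special case, so the two rules of DWZ are admissible. So is the unconditional rule $CON(q)$, which always prescribes $q$.

With probability $1-\theta$, where $\theta\in(0,1]$, a firm repeats its last output. With probability $\theta\varepsilon$, where $\varepsilon\in(0,1)$, it makes an action mistake and draws its output from a fixed distribution with full support. Otherwise it follows its rule. We call $\zeta=1-\theta(1-\varepsilon)$ the *friction*.

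When rules are held fixed, the last $m$ profiles form an irreducible Markov chain. By anonymity, firms with the same rule have the same long-run average profit. Let $u_k(\sigma,\rho)$ be this profit for a user of $\sigma$ when $k$ firms use $\sigma$ and $n-k$ use $\rho$. Let $u(\rho)$ be the profit when all use $\rho$.

#### 2.2.2 Rule revision

Let $\tau_i(t)$ be the number of consecutive periods for which firm $i$ has used its current rule. Its *record* $f_i(t)$ is its average profit over the last $\min\{\tau_i(t),M\}$ periods, where $M\ge m$. A record thus restarts only when the rule changes. The formulation in DWZ can also be read as restarting it at every revision opportunity. Our long-record results do not cover that reading.

At the end of each period, each firm may revise its rule with probability $\gamma\in(0,1)$. It then applies a criterion that depends on the current rules and records. Criteria may differ across firms, but all obey two principles.

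***Survival-of-the-Fittest (SF).*** If the firms with the highest record all use the same rule, a revising firm with another rule adopts it with probability at least $s$. The constant $s>0$ does not depend on $\gamma$ or $M$.

***No-Downgrade (ND).*** A revising firm switches to another rule only if some current user of that rule has a record at least as high as its own.

SF is a uniform version of the principle of that name in DWZ, except that it is silent on ties. ND strengthens their *No-Birth* principle, under which unused rules are never adopted.

**Example 1.** SF and ND hold if a firm copies a firm with the highest record, or copies a random firm with a higher record than its own, or compares itself with one random rival and takes the rule with the better record. Copying a random firm regardless of its record violates ND.

### 2.3 Mistakes and long-run equilibria

With probability $\delta$, a revising firm ignores its criterion and draws a rule from a fixed distribution $\nu$ with full support on $\mathcal R$. The last $M$ output profiles, the current rules and the tenures truncated at $M$ form a finite Markov chain. We call the chain with $\delta=0$ *unperturbed*.

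DWZ let both kinds of mistakes vanish together. We hold $\theta$ and $\varepsilon$ fixed and first let $\delta\to0$. Let $\mu(\rho)$ be the limiting stationary probability that all firms use $\rho$; it exists by Lemma 1 below. We then let $\gamma\to0$ with $M=M(\gamma)$.

**Definition 2.** Records are *long* if $\gamma M/\log(1/\gamma)\to\infty$. They are *short* if $M\to\infty$ and $\gamma M\to0$. A rule $\rho$ is a *long-run equilibrium* (LRE) if $\liminf_{\gamma\to0}\mu(\rho)>0$.

We write $x\lesssim y$, or $y\gtrsim x$, if $x\le Cy$ for all small $\gamma$, where $C$ does not depend on $\gamma$.

## 3 Results

Let $\text{mon}(\rho)$ be the set of states in which all firms have used $\rho$ for at least $M$ periods. Start from the stationary distribution of the unperturbed chain on this set, and let a randomly chosen firm switch to $\sigma\ne\rho$. Let $\varphi(\rho,\sigma)$ be the probability that the unperturbed chain then ends in $\text{mon}(\sigma)$. The first lemma is the rare-mutation reduction of Fudenberg and Imhof (2006), adapted to our state space.

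**Lemma 1.** *The absorbing sets of the unperturbed chain are the sets $\text{mon}(\rho)$. The limit $\mu$ exists and is the unique probability vector satisfying*
$$\sum_{\sigma\ne\rho}\mu(\rho)\nu(\sigma)\varphi(\rho,\sigma)=\sum_{\sigma\ne\rho}\mu(\sigma)\nu(\rho)\varphi(\sigma,\rho)\qquad\text{for all }\rho\in\mathcal R.\tag{1}$$

Every transition between rules takes a single rule mistake, so counting mistakes selects nothing. Selection comes from the size of $\varphi$, which the next lemma ties to coalitions.

**Lemma 2.** *Let records be long, $\sigma\neq\rho$ and $1\le k\le n-1$.*

1. *In all cases, $\varphi(\rho,\sigma)\gtrsim\gamma^{n-1}$.*
2. *If $u_k(\sigma,\rho)>u(\rho)$, then $\varphi(\rho,\sigma)\gtrsim\gamma^{k-1}$.*
3. *If $u_j(\sigma,\rho)<u(\rho)$ for all $j\le k$, then $\varphi(\rho,\sigma)\lesssim\gamma^{k}$.*

Ties aside, $\varphi(\rho,\sigma)$ is therefore of order $\gamma^{k-1}$, where $k$ is the size of the smallest group that gains by moving to $\sigma$. If no proper subgroup gains, $k=n$. The reason is that the record of an unprofitable rule can look good only for a short while. An incumbent must revise within that spell in order to copy it, and this has probability of order $\gamma$.

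We next exhibit rules from which no proper subgroup gains by departing. Let
$$\Gamma^*=\{q\in\Gamma:\pi(q,nq)>v\}.$$
Appendix A.1 shows that $\pi(K,nK)\le v<\pi^C$, so $q^C\in\Gamma^*$. Fix an integer $L$ with
$$L\big(\pi(q,nq)-\pi(K,nK)\big)>2\Pi\qquad\text{for all }q\in\Gamma^*.\tag{2}$$
For $q\in\Gamma^*$, the *stick-and-carrot rule* $SC(q)$ prescribes $q$ if all firms produced $q$ in the last period, or if all firms produced $K$ in each of the last $L$ periods. Otherwise it prescribes $K$.

**Lemma 3.** *If $\zeta$ is below a threshold that depends only on the base game and $L$, then*
$$u_k(\sigma,SC(q))<u(SC(q))$$
*for all $q\in\Gamma^*$, all $1\le k\le n-1$ and all rules $\sigma\ne SC(q)$ of any recall.*

A coalition that cheats triggers $L$ periods of punishment. A coalition that deviates during the punishment earns at most $v$ and postpones the return to a profit above $v$. Since action mistakes make every history occur, any difference from $SC(q)$ is costly.

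A rule that earns less than $v$ is vulnerable to $n-1$ firms using $CON(\hat q)$. This alone does not eliminate it, because the process might keep returning to it. We also need a likely route from $CON(\hat q)$ to a collusive rule. The route passes through the *opportunistic rule* $OP$, which has three clauses.

- (a) If all rivals produced $\hat q$ in each of the last $2L+2$ periods, produce $q^N$.
- (b) Otherwise, if the firms' outputs were unequal in at least one of the last $2L$ periods, produce what $SC(q^C)$ prescribes.
- (c) Otherwise, produce $K$.

**Lemma 4.** *If $\zeta$ is below a threshold that depends only on the base game and $L$, then*
$$u_1(OP,CON(\hat q))>u(CON(\hat q))\quad\text{and}\quad u_1(SC(q^C),OP)>u(OP).$$

Opportunists exploit unconditional restraint and compete fiercely among themselves, but a single collusive firm can lead them to higher profits.

Call a menu *rich* if it contains $CON(\hat q)$, $OP$ and $SC(q^C)$. The menu of all pure rules of recall $m\ge2L+2$ is rich and contains every $SC(q)$. The same holds for any finite enlargement of it. The following is our main result.

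**Proposition 1.** *There is $\zeta_0>0$, depending only on the base game and $L$, with the following property. Suppose that $\zeta<\zeta_0$, the criteria satisfy SF and ND, records are long, and the menu is rich.*

1. *The rules with $u(\rho)<v-2n\Pi\zeta$ have total weight $O(\gamma)$ under $\mu$. In particular, none of them is an LRE.*
2. *Every rule $SC(q)$ in the menu, with $q\in\Gamma^*$, is an LRE. Its profit $u(SC(q))$ tends to $\pi(q,nq)$ as $\zeta\to0$.*

Part 1 covers all rules, including those that generate cyclical, random or asymmetric play. Part 2 shows that $v$ is the exact threshold, since a fine grid contains quantities whose profit is just above $v$.

Now let the market grow with the number of firms.

**Corollary 1.** *Let $p(Q)=P(Q/n)$, with $P$, $c$ and $K$ fixed, so that $q^C$ and $\pi^C$ do not depend on $n$. For each $n$, impose the assumptions of Proposition 1 and $\zeta\le n^{-2}$. There is a constant $C$, depending only on $P$, $c$ and $K$, such that*
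$$\liminf_{\gamma\to0}\sum_{\rho}\mu(\rho)u(\rho)\ge\pi^C-\frac Cn,\qquad \limsup_{\gamma\to0}\ \mathbb E\Big[\Big(\frac Qn-q^C\Big)^2\Big]\le\frac Cn .$$
*The expectation refers to the stationary distribution in the limit $\delta\to0$.*

In these markets $q^N$ tends to $q^W$. Best response and imitation of quantities both predict perfect competition in the limit, while imitation of rules leads to monopoly. Selection can be substantial with few firms as well.

**Example 2.** Take the market used as an illustration by DWZ: $n=4$, $p(Q)=\max\{90-Q,0\}$ and $c(q)=q^2/2$, with integer outputs. Then $(q^C,q^N,q^W)=(10,15,18)$, with profits $450$, $337.5$ and $162$. If $K=20$, then $v=350$ and $\Gamma^*=\{6,\dots,14\}$. For small frictions, rules that yield the Nash or the Walrasian outcome are eliminated. If $K=90$, one firm can drive the price to zero, so $v=0$ and $\Gamma^*=\{1,\dots,19\}$.

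The last result shows what happens without conditional rules or without long records.

**Proposition 2.** *Let the criteria satisfy SF and ND, and let $\zeta$ be below a threshold that depends only on the base game.*

1. *If records are long and $\mathcal R=\{CON(q):q\in\Gamma\}$, then $\mu(CON(q^N))\to1$.*
2. *If records are short, $c$ is strictly convex and $CON(q^W)\in\mathcal R$, then $\mu(CON(q^W))\to1$.*

Short records compare firms in the same market conditions, which rewards relative profit. Long records compare a new rule with what the old one used to earn, which rewards absolute profit. Conditional rules then allow a cartel to defend itself.

## 4 Conclusion

Imitation within a single market can select collusion from a rich set of rules, with mistakes that are independent of payoffs. Under the assumptions of Proposition 1, the lowest sustainable profit is what all firms but one can guarantee. The last firm is left out because a rule that has been abandoned by everybody can no longer be copied, so the profit of the full coalition plays no part in a takeover.

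The results concern stationary behavior in a particular order of limits. They do not bound the time needed to reach collusion, and the admissible friction depends on $n$. We also leave open the cases of substantial inertia and of record lengths between the two regimes of Definition 2.

## A Appendix: Main Proofs

### A.1

We begin with four facts about the base game.

**(F1)** *Let $S$ be a set of $k$ firms, $1\le k\le n-1$. If all other firms produce $K$, the average profit in $S$ is at most $v$. In particular, $\pi(K,nK)\le v$.*

Let $x$ be the average output in $S$. Total output is $kx+(n-k)K\ge(n-1)x+K$. Since $p$ is nonincreasing and $c$ is convex, the average profit is at most $\pi(x,(n-1)x+K)\le v$.

**(F2)** *We have $\hat q<q^N$ and $v<\pi^C$.*

If $\hat q=0$, then $v=-c(0)<\pi^C$. Let $\hat q>0$ and $\hat Q=(n-1)\hat q+K$. Then $p(\hat Q)>0$, since otherwise zero output would do better. If $\hat q\ge q^N$, then $\hat Q>nq^N$ and
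$$p(\hat Q)+(n-1)\hat q\,p'(\hat Q)-c'(\hat q)<p(nq^N)+q^Np'(nq^N)-c'(q^N)=0,$$
so a smaller quantity would do better. Hence $\hat q<q^N<K$, and $v<\pi(\hat q,n\hat q)\le\pi^C$.

**(F3)** *If all rivals produce $q\ne q^N$, then $q^N$ is a strictly better reply than $q$. If they produce $q^N$, it is the unique best reply.*

For $Q<Q_{\max}$, marginal profit $p(Q)+xp'(Q)-c'(x)$ is strictly decreasing in own output $x$ and in $Q$, and it vanishes at $(q^N,nq^N)$. For $Q\ge Q_{\max}$, profit is strictly decreasing in $x$. So profit rises strictly as $x$ moves from $q$ to $q^N$. Against rivals at $q^N$, it has its only peak at $q^N$.

**(F4)** *Each firm has a "windfall" profile, at which it earns the highest profit available in the game and all its rivals earn less.*

Let the firm maximize $\pi(q,q)$ over $\Gamma$ while its rivals produce nothing.

Because of action mistakes, every output profile has a conditional probability in each period that is bounded below independently of $\gamma$ and $M$.

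### A.2

In the experiment that defines $\varphi(\rho,\sigma)$, call the firm that switches the *mutant*, and let it use $\sigma$ from period 1. Call any other firm a *veteran* until its first change of rule.

**Proof of Lemma 2, part 1.** Suppose the mutant's windfall profile occurs in period 1. Its record is then the highest profit in the game, and every other record is lower. With probability at least $(1-\gamma)(s\gamma)^{n-1}$, all veterans adopt $\sigma$ at the end of that period while the mutant does not revise. This also shows that $\varphi(\rho,\sigma)>0$ for all $\gamma$ and $M$. ∎

**Proof of Lemma 1.** From any state there is positive probability that firm 1's windfall profile occurs $M$ times in a row without revisions, and that all firms with other rules then adopt its rule. By ND, a common rule is never left. Within $\text{mon}(\rho)$ every output history can be reached. Hence these sets are the absorbing sets, and each carries a unique stationary distribution $\lambda_\rho$.

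Let $P^\delta$ be the transition matrix, which is polynomial in $\delta$. For $\delta>0$ each $\text{mon}(\rho)$ can be reached from every state, so there is a unique stationary distribution $\mu^\delta$. Any limit point as $\delta\to0$ is stationary for $P^0$, and so has the form $\sum_\rho\mu(\rho)\lambda_\rho$.

Let $\psi_\rho$ be the probability of absorption in $\text{mon}(\rho)$ under $P^0$, as a function of the state. Since $P^0\psi_\rho=\psi_\rho$,
$$\mu^\delta\,\frac{P^\delta-P^0}{\delta}\,\psi_\rho=0.$$
In a state where all use one rule, exactly one firm switches to a given other rule $\sigma$ with probability $n\gamma\delta\nu(\sigma)+O(\delta^2)$. Several firms switch with probability $O(\delta^2)$. Passing to the limit and dividing by $n\gamma$ gives (1). All $\varphi(\rho,\sigma)$ are positive, so (1) has a unique solution among probability vectors. The limit point is therefore unique. ∎

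The rest of Lemma 2 uses two observations. Let $h(t)$ denote the last $m$ profiles. Fix a rule profile and a firm $j$ with long-run profit $\bar u_j$. Since $h(t)$ is a finite irreducible chain, the Poisson equation
$$\mathbb E\big[\pi_j(t+1)+g_j(h(t+1))\mid h(t)\big]=\bar u_j+g_j(h(t))\tag{A.1}$$
has a solution $g_j$. There are finitely many rule profiles, so these solutions are uniformly bounded, independently of $\gamma$ and $M$. By Azuma's inequality, for each $d>0$ there is $C$ such that, under fixed rules and from any initial history,
$$\Pr\Big(\Big|\frac1\ell\sum_{t=1}^{\ell}\pi_j(t)-\bar u_j\Big|\ge d\Big)\le Ce^{-\ell/C}.\tag{A.2}$$
The second observation is that a record based on at least $\ell$ periods moves by at most $2\Pi/\ell$ per period while the firm keeps its rule.

**Proof of Lemma 2, part 2.** Let $5d=u_k(\sigma,\rho)-u(\rho)$ and $\ell=\lceil1/\gamma\rceil$. By (A.2), all records in period 0 are below $u(\rho)+d$ with probability tending to one. Condition on this and consider three successive events.

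First, the mutant has its windfall in period 1, exactly $k-1$ veterans then revise and adopt $\sigma$, and nobody else revises. This has probability $\gtrsim\gamma^{k-1}$.

Second, nobody revises in the next $\ell$ periods, and the mutant's record then exceeds $u_k(\sigma,\rho)-d$. By (A.2), the conditional probability tends to $e^{-n}$.

Third, in the next $\lfloor d\ell/(2\Pi)\rfloor$ periods each remaining veteran gets exactly one revision opportunity and no other firm gets any. This probability is bounded away from zero.

During the third phase, the mutant's record stays above $u_k(\sigma,\rho)-2d$. The veterans' records stay below $u(\rho)+2d$, because $\ell/M\to0$. All users of $\rho$ are veterans, so only users of $\sigma$ hold the highest record. By SF, all remaining veterans adopt $\sigma$ with probability at least $s^{n-k}$. ∎

**Proof of Lemma 2, part 3.** Choose $a$ with $\max_{j\le k}u_j(\sigma,\rho)<a<u(\rho)$. We bound the probability that $k$ veterans switch before $\sigma$ dies out.

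*Step 1: the veterans' records.* By (A.2), all records in period 0 exceed $(a+u(\rho))/2$, except with probability $Ce^{-M/C}=o(\gamma^n)$. Condition on such an initial state. There is a constant $\beta\in(0,1)$ such that all veterans' records then exceed $a$ up to period $T=\lfloor\beta M\rfloor$.

Let $x$ be the current number of users of $\sigma$. Let $r$ be $k$ minus the number of veterans that have switched, or zero if this is negative. Let $T^*$ be the first time at which $x=0$ or $r=0$. Before $T^*$ we have $1\le x\le k$, and at least one veteran remains. We consider only steps taken up to $\min\{T,T^*\}$.

*Step 2: a measure of luck.* For a user $j$ of $\sigma$, let $X_j$ be the sum of $\pi_j(t)-a$ over its current tenure, with $X_j=0$ at adoption. Since $T\le M$, its record is at least $a$ exactly when $X_j\ge0$. Put
$$W=\sum_{j\text{ uses }\sigma}\exp\big(\alpha(X_j+g_j(h))\big),$$
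where $g_j$ solves (A.1) for the current rule profile.

In a production step, $X_j+g_j(h)$ has a bounded increment with conditional mean $u_x(\sigma,\rho)-a<0$. So we can fix a small $\alpha>0$ and a $\kappa\in(0,1/2)$ such that production multiplies $W$ by at most $1-2\kappa$ in expectation.

Use primes for values after a revision step. If no rule changes, $W'=W$. Since the $g_j$ are bounded, there is a constant $D\geq1$ such that always $W'\le D(W+1)$, and such that $W\ge1/D$ whenever some $X_j\ge0$.

*Step 3: the revision step.* Choose $0=B_0<B_1<\dots<B_n$ by fixing the increments backwards from $x=n$ so that
$$\tfrac s2(B_x-B_{x-1})\ge n(B_n-B_x)+nD+1.\tag{A.3}$$
In particular $B_1\ge1$. For a constant $A$ chosen below and $\gamma\le1/A$, define
$$Y=(A\gamma)^r(B_x+W).$$
We claim that, for small $\gamma$, each revision step satisfies
$$\mathbb E[Y']\le(A\gamma)^r\big(B_x-\gamma+(1+\kappa)W\big).\tag{A.4}$$

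**Case 1.** All users of $\sigma$ have records below $a$. By ND no veteran switches, so $r'=r$. Only users of $\rho$ hold the highest record. By SF, with probability at least $s\gamma/2$ a single firm revises and moves from $\sigma$ to $\rho$. The probability that anybody revises is at most $n\gamma$. Hence the expected change in $B_x+W$ is at most
$$-\tfrac{s\gamma}2(B_x-B_{x-1})+n\gamma(B_n-B_x)+n\gamma D(W+1).$$
By (A.3) this is at most $-\gamma+n\gamma DW$, which gives (A.4).

**Case 2.** Some user of $\sigma$ has a record of at least $a$. Then $W\ge1/D$, so $B_{x'}+W'\le D_1W$ with $D_1=DB_n+D+D^2$. The probability that exactly $j\ge1$ veterans switch is at most $(n\gamma)^j$. That event multiplies $(A\gamma)^r$ by at most $(A\gamma)^{-j}$. Therefore
$$\mathbb E[Y']\le(A\gamma)^r\Big(B_x+W+\Big(n\gamma+\sum_{j\ge1}(n/A)^j\Big)D_1W\Big).$$
Fix $A$ so that $D_1\sum_{j\ge1}(n/A)^j\le\kappa/2$. For small $\gamma$ we also have $n\gamma D_1+\gamma D\le\kappa/2$. Since $\gamma\le\gamma DW$, (A.4) follows.

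*Step 4: conclusion.* Let $Y(t)$ be the value after the revision step of period $t$, so that $Y(0)\lesssim\gamma^k$. Combining production with (A.4), and taking $\gamma\le\kappa B_n$, gives
$$\mathbb E[Y(t+1)\mid\text{past}]\le(A\gamma)^r\big(B_x-\gamma+(1-\kappa)W\big)\le(1-\gamma/B_n)\,Y(t).$$
Thus $(1-\gamma/B_n)^{-t}Y(t)$, stopped at $\min\{T,T^*\}$, is a nonnegative supermartingale.

If $T^*\le T$ and $r=0$ at $T^*$, a veteran has just adopted $\sigma$, so $Y(T^*)\ge B_1\ge1$. This event has probability at most $Y(0)\lesssim\gamma^k$.

If $T^*>T$, then $Y(T)\ge(A\gamma)^k$. This event has probability $\lesssim(1-\gamma/B_n)^T$, which is $o(\gamma^n)$ because records are long.

In the remaining case $\sigma$ has died out, and by ND it does not return. ∎

### A.3

The next lemma carries strict incentives from frictionless play ($\zeta=0$) over to small frictions.

**Lemma 5.** *Let $\rho$ be a pure rule of recall $m_0\ge1$ under which frictionless play settles on the same constant profile from every history. Let $S$ be a nonempty set of firms and $y$ a function of the output profile. Suppose there are a number $w$ and a function $V$ of the last $m_0$ profiles with the following property. Whenever the firms outside $S$ follow $\rho$ at $h$, the new profile $\mathbf q$ and the new history $h'$ satisfy*
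$$y(\mathbf q)+V(h')-V(h)-w\le0,\tag{A.5}$$
*with equality exactly when the firms in $S$ follow $\rho$ too. Then there is a threshold such that, for all smaller $\zeta$ and all $\sigma\ne\rho$ of any recall, the long-run average of $y$ is strictly lower when $S$ uses $\sigma$ and the others use $\rho$ than when all use $\rho$.*

**Proof.** Let all firms use $\rho$, and consider the linear system
$$w_\zeta+V_\zeta(h)=\mathbb E[y(\mathbf q)+V_\zeta(h')\mid h],$$
with $V_\zeta=V$ at one fixed history. At $\zeta=0$ the chain has a single recurrent class, so the system is nonsingular, and its solution is $(w,V)$. Hence $(w_\zeta,V_\zeta)\to(w,V)$ as $\zeta\to0$. The number $w_\zeta$ is the long-run average of $y$ when all use $\rho$.

Suppose the firms in $S$ are prescribed the outputs $\mathbf b$ and the others use $\rho$. Put
$$\Delta(h,\mathbf b)=\mathbb E[y(\mathbf q)+V_\zeta(h')\mid h,\mathbf b]-V_\zeta(h)-w_\zeta.$$
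This is zero if $\mathbf b$ agrees with $\rho$. Otherwise it is negative for small $\zeta$, by (A.5) and continuity. There are finitely many pairs $(h,\mathbf b)$, so one threshold serves for all of them, and it does not involve $\sigma$.

Now let $S$ use $\sigma$, and average $\Delta$ under the resulting stationary distribution. The $V_\zeta$ terms cancel, leaving the long-run average of $y$ minus $w_\zeta$. Since $\sigma\ne\rho$, there is a history at which some member of $S$ is prescribed a different output with positive probability. Every history has positive stationary probability. The average of $\Delta$ is therefore negative. ∎

**Proof of Lemma 3.** Let $S$ have $k\le n-1$ members, and let $y$ be their average profit. Put $w=\pi(q,nq)$ and $w_K=\pi(K,nK)$.

Define the remaining punishment $e(h)$ as follows. It is zero if all firms produced $q$ in the last period. Otherwise it is $\max\{L-j,0\}$, where $j$ is the length of the current run of periods in which all produced $K$. The rule $SC(q)$ prescribes $q$ if $e=0$ and $K$ otherwise, so frictionless play settles on $q$. Set $V(h)=-e(h)(w-w_K)$.

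If all conform, either $e$ stays at zero and $y=w$, or $e$ falls by one and $y=w_K$. In both cases (A.5) holds with equality.

If a member of $S$ deviates, outputs are unequal, because at least one firm lies outside $S$. Hence $e(h')=L$. If $e(h)=0$, the left side of (A.5) is at most $2\Pi-L(w-w_K)$, which is negative by (2). If $e(h)\ge1$, the firms outside $S$ produce $K$. By (F1), the left side is then at most $v-w<0$.

The claim follows from Lemma 5. Its proof also shows that $u(SC(q))=w_\zeta\to\pi(q,nq)$ as $\zeta\to0$. ∎

**Proof of Lemma 4.** The three rules have recall at most $2L+2$. As $\zeta\to0$, any limit point of the stationary distribution of histories is stationary for frictionless play. It therefore suffices to prove the inequalities for the frictionless long-run averages, from an arbitrary initial history.

Against rivals using $CON(\hat q)$, an opportunist eventually always produces $q^N$. The first inequality follows from (F2) and (F3).

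Now let all firms use $OP$, or let one use $SC(q^C)$ and the others $OP$. We first show that no firm produces $\hat q$ in $2L+2$ consecutive periods. All outputs lie in $\{q^N,q^C,K\}$, and $\hat q\notin\{q^N,K\}$, so only the case $\hat q=q^C$ needs an argument. A firm repeats $q^C$ only if all firms have just produced $q^C$. In a run of $2L+2$ periods, all firms would thus produce $q^C$ in the first $2L+1$. But after $2L$ periods of equal outputs, an opportunist produces $q^N$ or $K$. This is a contradiction. Hence clause (a) eventually never applies.

If all use $OP$, outputs are equal from then on, and clause (c) eventually applies forever. The long-run profit is $w_K=\pi(K,nK)$.

If one firm uses $SC(q^C)$, outputs cannot stay equal forever. Otherwise all would eventually produce $K$, which that firm stops doing after $L$ periods. A period of unequal outputs is followed by $L$ periods in which all produce $K$ and $L$ periods in which all produce $q^C$. In the next period the opportunists produce $K$ and the other firm produces $q^C$, so the cycle repeats. That firm's average profit is at least
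$$\frac{Lw_K+L\pi^C-\Pi}{2L+1},$$
which exceeds $w_K$ by (2). ∎

### A.4

Write $F(\rho,\sigma)=\mu(\rho)\nu(\sigma)\varphi(\rho,\sigma)$ for the flow from $\rho$ to $\sigma$. By (1), any flow into a rule $\sigma$ is at most the total flow out of $\sigma$, which is at most $\mu(\sigma)$.

**Proof of Proposition 1.** Let $\zeta_0$ be below the thresholds of Lemmas 3 and 4.

We start with part 2. Let $SC(q)\in\mathcal R$. By Lemma 3 and part 3 of Lemma 2,
$$\sum_{\sigma\neq SC(q)} F(SC(q),\sigma)\lesssim\gamma^{n-1}\mu(SC(q)).\tag{A.6}$$
By part 1 of Lemma 2, the total inflow is $\gtrsim\gamma^{n-1}(1-\mu(SC(q)))$. Since inflow equals outflow, $\mu(SC(q))$ is bounded away from zero. The limit of $u(SC(q))$ was obtained in the proof of Lemma 3.

For part 1, Lemma 4 and part 2 of Lemma 2 show that $\varphi(OP,SC(q^C))$ and $\varphi(CON(\hat q),OP)$ are bounded away from zero. Together with (A.6), this gives
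$$\mu(OP)\lesssim F(OP,SC(q^C))\lesssim\gamma^{n-1}$$
and then
$$\mu(CON(\hat q))\lesssim F(CON(\hat q),OP)\le\mu(OP)\lesssim\gamma^{n-1}.\tag{A.7}$$

Let $u(\rho)<v-2n\Pi\zeta$. If $\rho=CON(\hat q)$, (A.7) already gives $\mu(\rho)\lesssim\gamma$. Otherwise, let $n-1$ firms use $CON(\hat q)$ against one user of $\rho$. In each period they all produce $\hat q$ with probability at least $1-n\zeta$. Each then earns at least $v$, whatever the last firm does. Hence
$$u_{n-1}(CON(\hat q),\rho)\ge v-2n\Pi\zeta>u(\rho).$$
By part 2 of Lemma 2 and (A.7),
$$\gamma^{n-2}\mu(\rho)\lesssim F(\rho,CON(\hat q))\le\mu(CON(\hat q))\lesssim\gamma^{n-1}.$$
So $\mu(\rho)\lesssim\gamma$. Summing over the finite menu completes the proof. ∎

**Proof of Corollary 1.** Let $\Lambda$ be a Lipschitz constant of $P$. Taking $q=q^C$ in Definition 1 gives $v\ge\pi^C-\Lambda K^2/n$. Moreover $\Pi\le P(0)K+c(K)$ and $2n\Pi\zeta\le2\Pi/n$. The profit bound now follows from Proposition 1.

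By convexity of $c$, the firms' average profit in any period is at most $G(Q/n)$, where $G(x)=P(x)x-c(x)$. Where the price is positive, $G''\le2P'(0)<0$. Where it is zero, $G\le-c(0)<\pi^C$. So there is $b>0$ with $G(x)\le\pi^C-b(x-q^C)^2$ on $[0,K]$. Taking expectations and using the profit bound gives the output bound. ∎

**Proof of Proposition 2.** For part 1, let $\rho=CON(q^N)$ and let $\sigma$ be another unconditional rule. By (F3), for small $\zeta$ we have $u_1(\rho,\sigma)>u(\sigma)$ and $u_1(\sigma,\rho)<u(\rho)$. Lemma 2 gives $\varphi(\sigma,\rho)\gtrsim1$ and $\varphi(\rho,\sigma)\lesssim\gamma$. By (1), $1-\mu(\rho)\lesssim\gamma$.

For part 2, let $\rho=CON(q^W)$ and let $S$ have $k$ members, $1\le k\le n-1$. Let $y$ be the average profit in $S$ minus the average profit outside $S$. Suppose the firms outside $S$ produce $q^W$, and let $x$ be the average output in $S$. Then $(p(Q)-p(nq^W))(x-q^W)\le0$, so
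$$y\le\frac1k\sum_{i\in S}\Big(p(nq^W)(q_i-q^W)-c(q_i)+c(q^W)\Big).$$
By strict convexity, the right side is negative unless all $q_i=q^W$, in which case $y=0$. Lemma 5 applies with $V=0$ and $w=0$. When all use $\rho$, the long-run average of $y$ is zero by symmetry. Hence, in any mixture of $\rho$ with another rule $\sigma$, the users of $\rho$ have strictly higher long-run profit.

Start the unperturbed chain from such a mixture. Fix $J$ and consider the first $J$ dates at which somebody may revise. Since $\gamma M\to0$, with probability tending to one each date is preceded by at least $M$ periods without a revision. Since $M\to\infty$, (A.2) then shows that, with probability tending to one, all users of $\rho$ have higher records than all users of $\sigma$ at each of these dates.

At a date with this ranking, no user of $\rho$ switches, by ND. If both rules are present, some user of $\sigma$ adopts $\rho$ with conditional probability at least $s/n$, by SF. So $\rho$ takes over with probability at least
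$$\Pr\big(\mathrm{Bin}(J,s/n)\ge n-1\big)-o(1).$$
As $J$ is arbitrary, $\varphi(\sigma,\rho)\to1$ and $\varphi(\rho,\sigma)\to0$. By (1), $\mu(\rho)\to1$. ∎

## B Appendix: Symmetric Games

Consider the same dynamics in a finite symmetric $n$-player game. Write $w(a)$ for the payoff when all play $a$. Fix a punishment action $z$ and define two numbers.

- Let $\overline v$ be the highest average payoff that a group of at most $n-1$ players can obtain when all others play $z$.
- Let $\underline v$ be the highest payoff that $n-1$ players can guarantee by playing a common action, whatever the last player does. Let $\hat a$ attain it.

We make three assumptions.

- **(B1)** At some profile, one player receives the highest payoff in the game and all others receive less.
- **(B2)** Some action $a^*$ has $w(a^*)>\overline v$.
- **(B3)** We have $\hat a\ne z$, and some action $a'$ is a strictly better reply than $\hat a$ when all others play $\hat a$.

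Define $L$, the rules $SC$ and $OP$, and richness as before, with $(z,\hat a,a^*,a')$ in place of $(K,\hat q,q^C,q^N)$ and with $\Gamma^*=\{a:w(a)>\overline v\}$.

**Proposition 3.** *Assume (B1)–(B3), SF, ND, long records and a rich menu. Let $\zeta$ be below a threshold that does not depend on the menu. Then the rules with $u(\rho)<\underline v-2n\Pi\zeta$ have total weight $O(\gamma)$, and every $SC(a)$ in the menu with $w(a)>\overline v$ is an LRE.*

**Proof.** Lemmas 1 and 2 use only (F4), which is (B1). Lemma 3 uses only (F1), which holds for $\overline v$ by definition. Lemma 4 uses $a^*\in\Gamma^*$, $\hat a\notin\{a',z\}$ and the better reply $a'$, all of which are given by (B2) and (B3). The proof of Proposition 1 uses, in addition, only that $n-1$ players choosing $\hat a$ each receive at least $\underline v$. ∎

**Example 3.** In a linear public goods game, a contribution costs 1 and pays $b/n$ to every player, where $n/(n-1)<b<n$. Let $z$ be not contributing, and let $\hat a=a^*$ be contributing. Then $\underline v=\overline v=b-1-b/n$, and (B1)–(B3) hold. The average payoff is $b-1$ times the frequency of contributions. Under the assumptions of Proposition 3, that frequency is therefore at least
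$$1-\frac{b}{n(b-1)}-O(\zeta)$$
in the limit $\gamma\to0$, even though a free rider earns more than a contributor in every period.

## References

Abraham, I., Dolev, D., Gonen, R., Halpern, J., 2006. Distributed computing meets game theory: robust mechanisms for rational secret sharing and multiparty computation. *Proceedings of PODC 2006*.

Abreu, D., 1986. Extremal equilibria of oligopolistic supergames. *Journal of Economic Theory* 39.

Alós-Ferrer, C., 2004. Cournot versus Walras in dynamic oligopolies with memory. *International Journal of Industrial Organization* 22.

Aumann, R.J., 1961. The core of a cooperative game without side payments. *Transactions of the American Mathematical Society* 98.

Bergin, J., Bernhardt, D., 2009. Cooperation through imitation. *Games and Economic Behavior* 67.

Binmore, K., Samuelson, L., 1992. Evolutionary stability in repeated games played by finite automata. *Journal of Economic Theory* 57.

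Boyd, R., 1989. Mistakes allow evolutionary stability in the repeated prisoner's dilemma game. *Journal of Theoretical Biology* 136.

Ding, X., Weidenholzer, S., Zhang, B., 2025. Evolving rules: imitation and best response learning in Cournot oligopoly. arXiv:2511.09839.

Friedman, D., Huck, S., Oprea, R., Weidenholzer, S., 2015. From imitation to collusion: long-run learning in a low-information environment. *Journal of Economic Theory* 155.

Fudenberg, D., Imhof, L.A., 2006. Imitation processes with small mutations. *Journal of Economic Theory* 131.

Fudenberg, D., Maskin, E., 1986. The folk theorem in repeated games with discounting or with incomplete information. *Econometrica* 54.

Fudenberg, D., Maskin, E., 1990. Evolution and cooperation in noisy repeated games. *American Economic Review* 80.

Glynatsi, N.E., McAvoy, A., Hilbe, C., 2023. Evolution of reciprocity with limited payoff memory. arXiv:2311.02365.

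Hilbe, C., Martinez-Vaquero, L.A., Chatterjee, K., Nowak, M.A., 2017. Memory-$n$ strategies of direct reciprocity. *Proceedings of the National Academy of Sciences* 114.

Juang, W.-T., Sabourian, H., 2021. Rules and mutation: a theory of how efficiency and Rawlsian egalitarianism/symmetry may emerge. Working paper, University of Cambridge.

Levine, D.K., Pesendorfer, W., 2007. The evolution of cooperation through imitation. *Games and Economic Behavior* 58.

Newton, J., 2012. Coalitional stochastic stability. *Games and Economic Behavior* 75.

Schipper, B.C., 2009. Imitators and optimizers in Cournot oligopoly. *Journal of Economic Dynamics and Control* 33.

van Veelen, M., 2012. Robustness against indirect invasions. *Games and Economic Behavior* 74.

Vega-Redondo, F., 1997. The evolution of Walrasian behavior. *Econometrica* 65.

Wang, H., Wu, M., 2026. How learning selects equilibria and when it leads to collusion. arXiv:2610.36306.
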